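\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,enumerate}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\Ical{\mathcal{I}}
\def\Kcal{\mathcal{K}}
\def\Scal{\mathcal{S}}
\def\Bcal{\mathcal{B}}
\def\Ncal{\mathcal{N}}
\def\Lcal{\mathcal{L}}
\def\bX{\mathbf{X}}
\def\bt{\mathbf{t}}
\def\KL{\mathrm{KL}}
\def\eps{\varepsilon}
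\def\odd{\mathrm{odd}}
\def\even{\mathrm{even}}
\def\KB{\Kcal^{\mathrm{BRACE}}_{1-\alpha}}

\title{The separation threshold in distribution-free root cause analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among $K$ data streams that change at unknown times, the root cause is the one that changes first. Hore and Ramdas showed that a distribution-free confidence set built from oracle likelihood ratios isolates it when its lead over the other streams is much larger than $K\log K$. We determine the lead that is needed, including the constant. In their regime it is $\log K/\KL(P_1\|P_0)$, where $P_0$ and $P_1$ are the pre- and post-change laws. In general, each non-root stream carries an explicit R\'enyi information $\Ical_k$. Under regularity conditions, the root can be isolated with probability tending to one if $\sum_k e^{-(1-\eps)\Ical_k}\to0$, whereas no distribution-free set of level $1-\alpha$ isolates it with probability above $\alpha+o(1)$ if $\sum_k e^{-(1+\eps)\Ical_k}\to\infty$. The result covers heterogeneous streams, exponentially many streams, changes near the boundary and shrinking changes. The threshold is attained by a polynomial-time backward elimination procedure, which can be run with a fixed kernel in place of the likelihood ratios. Its finite-sample coverage does not require independent streams.
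\end{abstract}

\section{Introduction}

This paper asks how far ahead of the others a data stream must change before it can be certified, without distributional assumptions, as the first to change. The question arises when a fault spreads through a monitored system and the stream affected first is used to trace its origin. We work in the framework of \citet{croc}.

Write $[m]=\{1,\ldots,m\}$, and let $(a,b]$ denote the integers $i$ with $a<i\le b$. The data form an array $\bX=(X_{i,k})_{i\in[n],k\in[K]}$ with $K\ge2$. Column $k$ is a stream with values in a measurable space $\mathcal X_k$, and row $i$ collects the observations made at time $i$. Stream $k$ changes after time $\xi_k\in[n]$, where $\xi_k=n$ means that it never changes. The smallest changepoint is attained by a single stream $k_\star$, the \emph{root-cause index}. We put
\[
\xi_\star=\xi_{k_\star},\qquad \Delta_k=\xi_k-\xi_\star,\qquad m_k=n-\xi_k,\qquad \Delta_{\min}=\min_{k\ne k_\star}\Delta_k .
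\]

\subsection{Isolating the root cause without distributional assumptions}

The following model and notion of coverage are those of \citet{croc}.

\begin{assumption}\label{a:ind}
The $2K$ segments $(X_{i,k})_{i\le\xi_k}$ and $(X_{i,k})_{i>\xi_k}$, $k\in[K]$, are mutually independent, and each is exchangeable.
\end{assumption}

\begin{definition}
A random set $\Kcal(\bX)\subseteq[K]$ is a \emph{distribution-free confidence set} of level $1-\alpha$ if $\P(k_\star\in\Kcal)\ge1-\alpha$ for all changepoints and all laws allowed by Assumption~\ref{a:ind}. It \emph{isolates} the root on the event $\Kcal=\{k_\star\}$.
\end{definition}

They also allow a known constraint on $(\xi_1,\ldots,\xi_K)$. Our procedure uses no such constraint, so its guarantees hold under any of them. Our negative results concern the unconstrained problem.

\citet{croc} construct confidence sets by conformal root cause analysis (CROC). Their Theorem~5.3 shows that CROC with the oracle likelihood-ratio score isolates the root with probability at least $1-\alpha-o(1)$ when
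\begin{equation}\label{eq:old}
\Delta_{\min}/(K\log K)\to\infty .
\end{equation}
It assumes independent streams with i.i.d.\ segments, $K\to\infty$, $K=o(n)$, changepoints in $[\tau n,(1-\tau)n]$, and log-likelihood ratios of bounded variance. Its proof also takes the Jeffreys divergences to be bounded away from $0$ and $\infty$. \citet{yu} adapt the score to contaminated data. We know of no later work that weakens \eqref{eq:old} or gives a lower bound on the lead.

For a single stream, distribution-free localization is studied by \citet{mcp} and \citet{conch,clone}. The last of these papers attains the optimal order of the set size at a fixed confidence level. Confidence statements about which of many parameters is smallest or largest are studied, in other models, by \citet{hung} and \citet{kim}.

We borrow several ideas. The split into odd and even times comes from \citet{conch}. Weighted Bonferroni corrections over local two-sample comparisons are used by \citet{jang}. Revealing data gradually, so that the hidden part keeps its null symmetry, is the principle behind \citet{barber} and \citet{lei}. The exponent in our threshold is known from two-sample testing: \citet{zhu} show that kernel tests attain the optimal type~II error exponent for a fixed pair of laws, and \citet{grootveld} express it as a R\'enyi divergence. What is new here is the threshold for the root-cause problem, and a construction in which neither the unknown changepoints nor the selection among $K$ streams costs anything in that exponent.

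\subsection{Our contributions}

\begin{itemize}
\item We introduce Backward Root-cause Analysis by Candidate Elimination (BRACE), which takes $O(Kn^3)$ operations. It has finite-sample coverage under a weakening of Assumption~\ref{a:ind} that allows dependent streams (Theorem~\ref{t:valid}).
\item We give a sufficient condition for BRACE to isolate the root (Theorem~\ref{t:main}) and a matching necessary condition for all distribution-free sets (Theorem~\ref{t:lower}). In the regime of \citet{croc}, this replaces \eqref{eq:old} by
\[
\Delta_k\ge(1+\eps)\,\frac{\log K}{\KL(P_{1,k}\|P_{0,k})}\qquad\text{for all }k\neq k_\star,
\]
where $P_{0,k}$ and $P_{1,k}$ are the two laws of stream $k$. The factor $1+\eps$ cannot be replaced by $1-\eps$, even if these laws are known.
\item We show that no oracle is needed. One fixed kernel attains the threshold over any regular family of laws that is totally bounded in total variation, and also for shrinking Gaussian shifts (Proposition~\ref{p:features}).
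\item We show that the exponential gap to \eqref{eq:old} cannot be closed by a better analysis of the oracle score. With that score, CROC can retain almost every stream whenever $\Delta_{\min}=o(K)$ (Proposition~\ref{p:oracle}).
\end{itemize}

\paragraph{Organization of the paper}
Section~\ref{s:method} describes BRACE, and Sections~\ref{s:valid} and~\ref{s:sharp} state its validity and sharpness. Section~\ref{s:lower} gives the lower bounds, Section~\ref{s:score} treats the choice of score, and Section~\ref{s:disc} discusses limitations. The proofs are in the appendix.

\section{Methodology}\label{s:method}

\subsection{Background: conformal root cause analysis}

For $\bt\in[n]^K$, let $\Pi_\bt$ be the group that permutes each stream $k$ separately within $(0,t_k]$ and within $(t_k,n]$. Given a score $S$, CROC computes
\[
p_\bt=\frac1{|\Pi_\bt|}\sum_{\pi\in\Pi_\bt}\mathbf 1\{S(\pi(\bX),\bt)\le S(\bX,\bt)\}.
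\]
It retains $k$ if $p_\bt>\alpha$ for some $\bt$ whose unique smallest coordinate is $t_k$. If $\ell_k$ is the log-likelihood ratio of the pre-change to the post-change law, the oracle score on the logarithmic scale is
\begin{equation}\label{eq:oracle}
S(\bX,\bt)=-\sum_{k=1}^K\Bigl\{\max_s U_k(s)-U_k(t_k)\Bigr\},\qquad U_k(s)=\sum_{i\le s}\ell_k(X_{i,k}).
\end{equation}
A configuration with the wrong root need only fit one stream badly, and this evidence is diluted by the other $K-1$ terms. Testing the streams separately avoids the dilution, but it ordinarily requires a correction for $K$ tests.

BRACE avoids both costs. It moves backward in time and discards a stream once that stream has shown a change. It then looks for a change in the unread early observations of the surviving streams. If it finds one, the discarded streams changed too late to be the root. Only the survivors count toward the multiplicity correction.

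\subsection{Backward elimination}

The only input besides the data and the level is a measurable \emph{feature map} $\phi_k$ for each stream, from $\mathcal X_k$ to the unit ball of a separable Hilbert space $\mathbb H_k$. The feature map of a Gaussian kernel is an example. The procedure has three components.

\paragraph{(i) Local comparisons.}
For disjoint sets of times $A$ and $B$, let $\bar\phi_k(A)$ be the average of $\phi_k(X_{i,k})$ over $i\in A$, and put
\begin{equation}\label{eq:p}
p_k(A,B)=2\exp\Bigl(-\frac18\,\frac{|A||B|}{|A|+|B|}\,\bigl\|\bar\phi_k(A)-\bar\phi_k(B)\bigr\|^2\Bigr),
\end{equation}
with $p_k(A,B)=2$ if either set is empty. The norm is the maximum mean discrepancy of \citet{gretton}.

A \emph{comparison} is a quadruple $\gamma=(j,x,y,z)$ of nonnegative integers with $x<y<z-1$. Its blocks are
\[
A_\gamma=(2^jx,\,2^jy],\qquad B_\gamma=(2^j(y+1),\,2^jz].
\]
Let $p_k(\gamma)=p_k(A_\gamma,B_\gamma)$. Define $p_k^{\odd}(\gamma)$ and $p_k^{\even}(\gamma)$ in the same way from the odd and the even times in the blocks. We write $\gamma\subseteq(a,b]$ when both blocks lie in $(a,b]$, and then set
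\[
w_{a,b}(\gamma)=(j+2)^{-2}\,\bigl(\min\{z-2^{-j}a,\ 2^{-j}b-x\}\bigr)^{-4}.
\]
These weights sum to at most one and favour comparisons near an endpoint. For integers $0\le a\le b\le n$, $a\le u\le n$ and $\bullet\in\{\odd,\even\}$, define
\[
q_k^\bullet(a,b)=\min_{\gamma\subseteq(a,b]}\frac{p_k^\bullet(\gamma)}{w_{a,b}(\gamma)},
\qquad
q_k(a\mid u)=\min_{\gamma\subseteq(u,n]}\frac{p_k(\gamma)}{w_{a,n}(\gamma)},
\]
where an empty minimum is $+\infty$.

\paragraph{(ii) Elimination.}
Fix $\beta\in(0,1)$. The \emph{survivors} at time $u\in\{0,\ldots,n\}$ are
\begin{equation}\label{eq:S}
\Scal_u=\Bigl\{k:\ \min\{q_k^{\odd}(a,n),\,q_k(a\mid u)\}>\beta/4\ \text{ for some }a\in\{0,\ldots,u\}\Bigr\}.
\end{equation}
So a stream survives while some changepoint $a\le u$ is compatible with what has been read. The sets $\Scal_u$ increase with $u$, and $\Scal_u$ depends only on the odd rows and the rows after $u$. The odd rows rule out values of $a$ far from the true changepoint, which spares us a $\log n$ penalty. The statistic $q_k(a\mid u)$ uses both parities, so the split loses no constant.

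\paragraph{(iii) Verification.}
For $r\in[K]$, let $T_r$ be the largest $u$ with $|\Scal_u|=r$, if there is one. Round $r$ \emph{succeeds} if $T_r$ exists and
\begin{equation}\label{eq:verify}
\min_{k\in\Scal_{T_r}}q_k^{\even}(0,T_r)\le\frac{\beta}{4r^3}.
\end{equation}
Algorithm~\ref{alg} runs these steps at dyadic levels and converts the results into $p$-values.

\begin{algorithm}[t]
\caption{BRACE: backward root-cause analysis by candidate elimination}\label{alg}
\KwIn{$\bX$ (data), $1-\alpha$ (coverage), $\phi_1,\ldots,\phi_K$ (feature maps)}
\For{$i\in[n]$}{
Compute $\Scal_0,\ldots,\Scal_n$ from \eqref{eq:S} with $\beta=2^{-i}$\;
$\Bcal(2^{-i})\gets\Scal_{T_r}$ for the smallest successful round $r$, or $[K]$ if no round succeeds\;}
\For{$k\in[K]$}{
$p_{(k)}\gets\min\bigl(\{1\}\cup\{2^{1-i}: i\in[n],\ k\notin\Bcal(2^{-i})\}\bigr)$\;}
\Return{$\KB=\{k:p_{(k)}>\alpha\}\cup\{k:p_{(k)}=\max_l p_{(l)}\}$}
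\end{algorithm}

There are $O(n^3)$ comparisons, and each is evaluated in constant time from cumulative sums of the stream's Gram matrix. The weights do not involve $y$, so minimizing over $y$ leaves $O(n^2)$ terms. One pass through these terms for each endpoint gives all the required values of $q$. The total cost is $O(Kn^2)$ kernel evaluations and $O(Kn^3)$ arithmetic operations.

\section{Finite-sample validity of BRACE}\label{s:valid}

Coverage needs only the following condition.

\begin{assumption}\label{a:weak}
Permuting the first $\xi_\star$ rows of $\bX$ leaves the law of the whole array unchanged, and the segment $(X_{i,k_\star})_{i>\xi_\star}$ is exchangeable.
\end{assumption}

Assumption~\ref{a:ind} implies Assumption~\ref{a:weak}. The latter permits any dependence within a row. After time $\xi_\star$, it also lets the non-root streams drift, change repeatedly, or respond to earlier post-change values of the root.

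\begin{theorem}[Validity]\label{t:valid}
Under Assumption~\ref{a:weak}, for any feature maps and every $\alpha\in(0,1)$, we have $\P(p_{(k_\star)}\le\alpha)\le\alpha$. Hence $\P(k_\star\in\KB)\ge1-\alpha$.
\end{theorem}

In particular, BRACE is a distribution-free confidence set. By the universality theorem of \citet[Theorem~4.1]{croc}, it coincides with CROC for a suitable score.

\section{Asymptotic sharpness of BRACE}\label{s:sharp}

From now on each stream, taken on its own, follows the \emph{i.i.d.\ model}. Its observations are independent, with law $P_{0,k}$ up to time $\xi_k\in[n-1]$ and law $P_{1,k}$ afterwards. The number of streams, the changepoints, the laws and the feature maps may all depend on $n$, and limits are taken as $n\to\infty$. Let $f_{0,k},f_{1,k}$ be densities with respect to a common measure, which we omit from integrals, and write
\[
\ell_k=\log\frac{f_{0,k}}{f_{1,k}},\qquad D_k=\KL(P_{1,k}\|P_{0,k}),\qquad J_k=D_k+\KL(P_{0,k}\|P_{1,k}).
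\]
The \emph{information} of a stream $k\ne k_\star$ is
\begin{equation}\label{eq:I}
\Ical_k=-(\Delta_k+m_k)\log\int f_{0,k}^{\lambda_k}f_{1,k}^{1-\lambda_k},\qquad\lambda_k=\frac{\Delta_k}{\Delta_k+m_k}.
\end{equation}
This is $\Delta_k$ times the R\'enyi divergence of order $1-\lambda_k$ of $P_{1,k}$ from $P_{0,k}$.

We ask that linear functions of the features can approximate $\ell_k$. For $h\in\mathbb H_k$, write $h(x)=\langle h,\phi_k(x)\rangle$ and
\[
\Lcal_k(h)=\int(h-\ell_k)\,(f_{1,k}e^h-f_{0,k})\,(1+e^{-h}).
\]
The integrand is nonnegative and vanishes where $h=\ell_k$. For scale, $\Lcal_k(0)=2J_k$.

\begin{assumption}\label{a:rich}
There is $\bar J<\infty$ with $0<J_k\le\bar J$ for all $n,k$. For each $\eta>0$ there is $M_\eta<\infty$ such that, for all $n,k$, some $h\in\mathbb H_k$ satisfies $\|h\|\le M_\eta\sqrt{J_k}$ and $\Lcal_k(h)\le\eta J_k$.
\end{assumption}

The function $h$ appears only in the analysis, and BRACE never estimates it. Section~\ref{s:score} verifies the assumption under the conditions of \citet{croc} and in two settings without an oracle. Finally, put $\Lambda_k=\log\log(e^e+1/J_k)\ge1$.

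\begin{theorem}[Sharpness]\label{t:main}
Suppose that Assumptions~\ref{a:weak} and~\ref{a:rich} hold, that for some $\eps\in(0,1)$
\begin{equation}\label{eq:main}
\sum_{k\ne k_\star}e^{-(1-\eps)\Ical_k}\to0,
\end{equation}
and that
\begin{equation}\label{eq:side}
\frac{J_{k_\star}\min\{\xi_\star,\Delta_{\min}\}}{\Lambda_{k_\star}}\to\infty,\qquad\min_{k\ne k_\star}\frac{\Ical_k}{\Lambda_k}\to\infty .
\end{equation}
Then $\max_{k\ne k_\star}p_{(k)}\to0$ in probability, and $\P(\KB=\{k_\star\})\to1$ for every $\alpha\in(0,1)$.
\end{theorem}

If $\inf_{n,k}J_k>0$, then \eqref{eq:side} asks only that $\xi_\star\to\infty$. Indeed, \eqref{eq:main} forces $\min_k\Ical_k\to\infty$, and $\Ical_k\le\bar J\Delta_k$. The theorem has no separate restriction on $K$, which may be fixed or exponential in $n$. It does not require the changepoints to be at distance of order $n$ from the boundary.

When several streams change at almost the same time, BRACE still discards the rest.

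\begin{theorem}[Several early streams]\label{t:cluster}
Suppose that Assumptions~\ref{a:weak} and~\ref{a:rich} hold, and let $\Ncal$ be a deterministic set with $k_\star\in\Ncal\subsetneq[K]$. Suppose that \eqref{eq:main} and \eqref{eq:side} hold when the sum and the minima over streams, including the one defining $\Delta_{\min}$, range over $k\notin\Ncal$, and $\Lambda_{k_\star}$ is replaced by $\Lambda_{k_\star}+\log|\Ncal|$. Then $\max_{k\notin\Ncal}p_{(k)}\to0$ in probability.
\end{theorem}

\section{Optimality of the threshold}\label{s:lower}

The next bounds hold for each sequence of instances, and not only in the worst case. The competing set may be randomized, and it may be designed with the true instance in mind.

\begin{theorem}[Lower bounds]\label{t:lower}
Suppose that the streams are independent, that $\xi_\star\ge2$, and that Assumption~\ref{a:rich} holds for some feature maps. Let $\Kcal_n$ be distribution-free confidence sets of level $1-\alpha$, and let $\eps>0$.
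\begin{enumerate}[(i)]
\item If $\sum_{k\ne k_\star}e^{-(1+\eps)\Ical_k}\to\infty$, then $\limsup\P(\Kcal_n\subseteq\{k_\star\})\le\alpha$.
\item If $\sum_{k\ne k_\star}e^{-(1+\eps)\Delta_kD_k}\to\infty$, the same conclusion holds even when coverage is required only for the true laws $(P_{0,k},P_{1,k})_k$, with arbitrary changepoints.
\item If $J_{k_\star}\min\{\xi_\star,\Delta_{\min}\}$ is bounded, then $\limsup\P(\Kcal_n\subseteq\{k_\star\})<1$.
\end{enumerate}
\end{theorem}

Part (i) matches \eqref{eq:main}. Its bound $\alpha$ is attained without data, by reporting a fixed singleton with probability $\alpha$ and $[K]$ otherwise. Part (iii) shows that the first condition in \eqref{eq:side} is necessary up to the factor $\Lambda_{k_\star}$.

\begin{corollary}\label{c:log}
Suppose that Assumptions~\ref{a:weak} and~\ref{a:rich} hold, $\inf_{n,k}J_k>0$, $\xi_\star\to\infty$, $K\to\infty$ and $\log K=o(\min_km_k)$. Fix $\eps\in(0,1)$.
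\begin{enumerate}[(i)]
\item If $\Delta_k\ge(1+\eps)\log K/D_k$ for all $k\ne k_\star$, then $\P(\KB=\{k_\star\})\to1$.
\item If the streams are independent and $\Delta_k\le(1-\eps)\log K/D_k$ for all $k\ne k_\star$, then every confidence set of level $1-\alpha$ isolates the root with probability at most $\alpha+o(1)$, even if the laws are known.
\end{enumerate}
\end{corollary}

So in this regime, distribution-free validity and robustness to dependence within rows cost nothing to first order.

For an example outside this regime, take Gaussian streams with unit variance, bounded means and a common shift $\theta$, which may tend to zero. Let $\Delta_k=\Delta$ and $m_k=m$ for all $k\ne k_\star$, and let $\xi_\star\ge\tau n$ for a fixed $\tau>0$. Then $J_k=\theta^2$ and $\Ical_k=\theta^2\Delta m/\{2(\Delta+m)\}$. If $\log K/\log\log n\to\infty$, the boundary between isolation and impossibility is
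\[
\theta^2\,\frac{\Delta m}{\Delta+m}=2\log K .
\]
Above this boundary $\theta^2\ge1/n$, so $\Lambda_k=O(\log\log n)$ and \eqref{eq:side} holds.

\section{Role of the score}\label{s:score}

\subsection{Feature maps that attain the threshold}

Call the family of laws \emph{regular} if $\inf_{n,k}J_k>0$ and the $\ell_k$ are uniformly integrable, over $n$ and $k$, under both $P_{0,k}$ and $P_{1,k}$. The conditions of \citet{croc} bound the second moments of the $\ell_k$, so they imply regularity. Write $\ell^{[t]}$ for $\ell$ clipped to $[-t,t]$.

\begin{proposition}\label{p:features}
Assumption~\ref{a:rich} holds in each of the following cases.
\begin{enumerate}[(i)]
\item The family is regular and $\phi_k=(2^{-t}\ell_k^{[t]})_{t=1,2,\ldots}$.
\item The family is regular, and all its laws lie in a set of laws on $\R^d$ that is totally bounded in total variation. Each $\phi_k$ is the feature map of one fixed Gaussian kernel. The same holds on any standard Borel space with $\phi_k=(2^{-i/2}\mathbf 1_{E_i})_{i\ge1}$, where $(E_i)$ enumerates a countable algebra generating the Borel sets.
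\item The laws are univariate Gaussian with unit variance and uniformly bounded means, and the shifts are nonzero but arbitrarily small. Each $\phi_k$ is the feature map of one fixed Gaussian kernel.
\end{enumerate}
\end{proposition}

By (i), Corollary~\ref{c:log} applies to every instance covered by Theorem~5.3 of \citet{croc}, using the same oracle information. In (ii) and (iii) the procedure knows nothing about the laws. Case (ii) includes any finite collection of pairs with $0<J_k<\infty$.

\subsection{The oracle CROC score needs a linear lead}

\begin{proposition}\label{p:oracle}
Let the streams be independent and share a fixed pair of laws with $0<J_k<\infty$. Let $\xi_k=\lfloor n/2\rfloor$ for $k\ne k_\star$, and suppose that $K\to\infty$, $K=o(n)$ and $\Delta_{\min}=o(K)$. Then the unconstrained CROC set with score \eqref{eq:oracle} satisfies $|\Kcal^{\mathrm{CROC}}_{1-\alpha}|/K\to1$ in probability.
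\end{proposition}

On these instances, BRACE returns $\{k_\star\}$ with probability tending to one as soon as $\Delta_{\min}\ge(1+\eps)\log K/D_1$.

\section{Discussion}\label{s:disc}

Up to a factor $1\pm\eps$ in the exponent, the sum $\sum_ke^{-\Ical_k}$ decides whether the root cause can be isolated. We have not analyzed the critical window. For shrinking changes, we have not shown that the iterated logarithms in \eqref{eq:side} are necessary. Assumption~\ref{a:weak} requires the early rows to be jointly exchangeable, which the Bonferroni variant in Section~6 of \citet{croc} does not, and the threshold under stream-by-stream exchangeability alone remains open.

The sharpness results are asymptotic, and \eqref{eq:p} is conservative in small samples. At extra computational cost, it can be replaced by the exact permutation $p$-value of the same statistic. That $p$-value is valid and no larger than \eqref{eq:p}, and the proofs use only these two properties.

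\begin{thebibliography}{99}\small
\bibitem[Barber and Cand\`es(2015)]{barber} Barber, R.~F. and E.~J. Cand\`es (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2055--2085.
\bibitem[Dandapanthula and Ramdas(2025)]{mcp} Dandapanthula, S. and A. Ramdas (2025). Offline changepoint localization using a matrix of conformal p-values. arXiv:2505.00292.
\bibitem[Gretton et~al.(2012)]{gretton} Gretton, A., K. Borgwardt, M. Rasch, B. Sch\"olkopf, and A. Smola (2012). A kernel two-sample test. \emph{J. Mach. Learn. Res.} 13, 723--773.
\bibitem[Grootveld et~al.(2026)]{grootveld} Grootveld, A., B. Chen, and V. Gandikota (2026). Asymptotically optimal tests for one- and two-sample problems. arXiv:2601.11727.
\bibitem[Hore and Ramdas(2026a)]{croc} Hore, R. and A. Ramdas (2026a). Distribution-free root cause analysis. arXiv:2605.21627.
\bibitem[Hore and Ramdas(2026b)]{conch} Hore, R. and A. Ramdas (2026b). Conformal changepoint localization. arXiv:2602.06267.
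\bibitem[Hore and Ramdas(2026c)]{clone} Hore, R. and A. Ramdas (2026c). Changepoint localization via nested exchangeability tests: from point estimates to confidence intervals. arXiv:2611.07399.
\bibitem[Hung and Fithian(2019)]{hung} Hung, K. and W. Fithian (2019). Rank verification for exponential families. \emph{Ann. Statist.} 47, 758--782.
\bibitem[Ingster and Suslina(2003)]{ingster} Ingster, Yu.~I. and I.~A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem[Jang and Walther(2024)]{jang} Jang, J. and G. Walther (2024). Fast and optimal changepoint detection and localization using Bonferroni triplets. arXiv:2410.14866.
\bibitem[Kim and Ramdas(2025)]{kim} Kim, I. and A. Ramdas (2025). Locally minimax optimal confidence sets for the best model. arXiv:2503.21639.
\bibitem[Lei and Fithian(2018)]{lei} Lei, L. and W. Fithian (2018). AdaPT: an interactive procedure for multiple testing with side information. \emph{J. R. Stat. Soc. B} 80, 649--679.
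\bibitem[Pinelis(1994)]{pinelis} Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.
\bibitem[Schneider(2016)]{schneider} Schneider, M. (2016). Probability inequalities for kernel embeddings in sampling without replacement. \emph{AISTATS}, PMLR 51, 66--74.
\bibitem[Serfling(1974)]{serfling} Serfling, R.~J. (1974). Probability inequalities for the sum in sampling without replacement. \emph{Ann. Statist.} 2, 39--48.
\bibitem[Sriperumbudur et~al.(2011)]{sfl} Sriperumbudur, B., K. Fukumizu, and G. Lanckriet (2011). Universality, characteristic kernels and RKHS embedding of measures. \emph{J. Mach. Learn. Res.} 12, 2389--2410.
\bibitem[Yu et~al.(2026)]{yu} Yu, S., M. Zhu, P. Popovski, J. Kang, and O. Simeone (2026). Conformal changepoint localization and root cause analysis with corrupted observations. arXiv:2607.26481.
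\bibitem[Zhu et~al.(2021)]{zhu} Zhu, S., B. Chen, Z. Chen, and P. Yang (2021). Asymptotically optimal one- and two-sample testing with kernels. \emph{IEEE Trans. Inform. Theory} 67. arXiv:1908.10037.
\end{thebibliography}

\appendix
\section{Proofs}

When a single stream is under discussion we drop its index, and we write $\E_0,\E_1$ for expectations under its two laws. Put $\delta=\|\E_0\phi-\E_1\phi\|$ and $Z(\lambda)=\int f_0^\lambda f_1^{1-\lambda}$. Let $Q_\lambda$ be the law with density $f_0^\lambda f_1^{1-\lambda}/Z(\lambda)$. For $\lambda\in(0,1)$ and $h\in\mathbb H$, define
\[
G(\lambda)=-\frac{\log Z(\lambda)}{\lambda(1-\lambda)},\qquad
G_h(\lambda)=-\frac{\log\E_0e^{-(1-\lambda)h}}{1-\lambda}-\frac{\log\E_1e^{\lambda h}}{\lambda}.
\]
To block lengths $d,m>0$ we attach
\begin{equation}\label{eq:nu}
\lambda=\frac d{d+m},\qquad\nu=\frac{dm}{d+m},\qquad\Ical(d,m)=\nu G(\lambda),
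\end{equation}
so that $\Ical_k=\Ical(\Delta_k,m_k)$. The constants $c_0,C_0,c_1,C_1$ depend only on the constants in Assumption~\ref{a:rich}. Three auxiliary lemmas, which do not rely on the other proofs, are collected in Appendix~\ref{s:aux}.

\subsection{Proving validity (Theorem~\ref{t:valid})}

Fix $\beta$. The root stream is exchangeable on $(\xi_\star,n]$. By Lemma~\ref{l:weights}, each of $q^{\odd}_{k_\star}(\xi_\star,n)$ and $q_{k_\star}(\xi_\star\mid\xi_\star)$ is at most $\beta/4$ with probability at most $\beta/4$. Taking $a=\xi_\star$ in \eqref{eq:S} gives
\begin{equation}\label{eq:alive}
\P(k_\star\in\Scal_{\xi_\star})\ge1-\beta/2 .
\end{equation}
If $k_\star\in\Scal_{\xi_\star}$ and $k_\star\notin\Bcal(\beta)$, then some round $r$ succeeds with $T_r<\xi_\star$, because the sets $\Scal_u$ are nested.

Fix $r$, $k$ and $u<\xi_\star$. The event $\{T_r=u,\ k\in\Scal_u\}$ is determined by $\Scal_u,\ldots,\Scal_n$, and hence by the odd rows and the rows after $u$. Permuting the even rows in $(0,u]$ preserves this event, and by Assumption~\ref{a:weak} it preserves the law of $\bX$. These rows are therefore exchangeable conditionally on the event. Lemma~\ref{l:weights} now gives
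\[
\P(\text{round $r$ succeeds},\ T_r<\xi_\star)\le\sum_{u<\xi_\star}\sum_k\frac{\beta}{4r^3}\,\P(T_r=u,\ k\in\Scal_u)\le\frac\beta{4r^2},
\]
where the last step uses $|\Scal_{T_r}|=r$. The sum over $r$ is less than $\beta/2$, so $\P(k_\star\notin\Bcal(\beta))\le\beta$. Finally,
$\P(p_{(k_\star)}\le\alpha)\le\sum_{i:\,2^{1-i}\le\alpha}2^{-i}\le\alpha$. \qed

\subsection{Proving asymptotic sharpness (Theorems~\ref{t:main} and~\ref{t:cluster})}

For every $j\ge0$ we have
\begin{equation}\label{eq:scale}
j+2=\log_2(2^jJ)+\log_2(4/J)\le2^jJ+3e^\Lambda\le(3+2^jJ)\,e^\Lambda .
\end{equation}
The proof has three steps.

\paragraph{Step 1: Intervals that straddle a change are rejected simultaneously.}
We claim that there are $c_1,C_1>0$ such that, for any stream, either parity $\bullet$, and any $R$ with $RJ\ge C_1\Lambda$,
\begin{equation}\label{eq:coarse}
\P\Bigl(q^\bullet(a,b)\le e^{-c_1RJ}\ \text{ for all }0\le a\le\xi-R\text{ and }\xi+R\le b\le n\Bigr)\ge1-e^{-c_1RJ}.
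\end{equation}

Take $C_1\ge4\bar J$, so that $R\ge4$. For $j\ge1$, put $y=\lfloor2^{-j}\xi\rfloor$ and $\gamma_j=(j,y-1,y,y+2)$. We consider only those $j$ for which $\gamma_j$ is a comparison in $(0,n]$. Its blocks lie in $(\xi-2^{j+1},\xi]$ and $(\xi,\xi+2^{j+1}]$, and each contains $2^{j-1}$ times of either parity. By Lemma~\ref{l:conc}(ii), the difference of the block means of parity $\bullet$ has norm at least $\delta/2$, except with probability at most $2e^{-2^j\delta^2/128}$. Since $\delta^2\ge c_0J$ by Lemma~\ref{l:info}(i), we obtain, with $c=c_0/128$,
\[
\P\bigl(p^\bullet(\gamma_j)>2e^{-c2^jJ}\bigr)\le2e^{-c2^jJ}.
\]
For large $C_1$, the union of these events over $2^j>R/4$ has probability at most $e^{-cRJ/8}$.

Work outside this union. Given $a$ and $b$, choose $j$ with $2^{j+1}\le\min\{\xi-a,b-\xi\}<2^{j+2}$. Then $2^j>R/4$, $\gamma_j\subseteq(a,b]$ and $w_{a,b}(\gamma_j)\ge6^{-4}(j+2)^{-2}$. By \eqref{eq:scale},
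\[
q^\bullet(a,b)\le2\cdot6^4(3+2^jJ)^2e^{2\Lambda-c2^jJ}\le e^{-c2^jJ/2}\le e^{-cRJ/8}
\]
for large $C_1$, because $2^jJ>C_1\Lambda/4$. This proves \eqref{eq:coarse} with $c_1=c/8$.

\paragraph{Step 2: The survival probability of a non-root stream.}
Fix $\eps,\beta\in(0,1)$. We claim that there are $L\ge8$ and $C_2$, independent of $n$ and $k$, such that for $k\ne k_\star$,
\begin{equation}\label{eq:fine}
\Ical_k\ge C_2\Lambda_k\ \text{ and }\ u\le\xi_\star+\Delta_k/L
\quad\Longrightarrow\quad
\P(k\in\Scal_u)\le2e^{-(1-\eps)\Ical_k}.
\end{equation}

Drop the index $k$. Let $\lambda,\nu$ be attached to $(\Delta,m)$ as in \eqref{eq:nu}, and put $N=\min\{\Delta,m\}$. Then $N/2\le\nu\le N$, and Lemma~\ref{l:info}(i) gives $c_0\nu J\le\Ical\le\nu J$. Choose first $\eta$ and then $L\ge\max\{8,1/c_1\}$ so that
\begin{equation}\label{eq:choice}
C_0\eta+(12+18M_\eta^2)/L\le c_0\eps/2 .
\end{equation}
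Let $h$ be given by Assumption~\ref{a:rich} for this $\eta$. We take $C_2\ge\max\{L\bar J,\,C_1,\,\log(4/\beta)\}$ and enlarge it once more below. In particular, $N\ge\Ical/J\ge L$.

We first construct one deterministic comparison. Choose $j\ge0$ with $N/(2L)<2^j\le N/L$, and put
\begin{gather*}
d_0=\min\{(1-1/L)\Delta,\,LN\},\qquad m_0=\min\{m,\,LN\},\\
\gamma=\bigl(j,\ \lceil2^{-j}(\xi-d_0)\rceil,\ \lfloor2^{-j}\xi\rfloor,\ \lfloor2^{-j}(\xi+m_0)\rfloor\bigr).
\end{gather*}
Its blocks lie in $(\xi-d_0,\xi]$ and $(\xi,\xi+m_0]$, so $\gamma\subseteq(u,n]$. Their lengths satisfy $d'\ge d_0-2N/L$ and $m'\ge m_0-2N/L$. As $d_0,m_0\ge7N/8$, both lengths are at least $5N/8$. We have $1/d_0-1/\Delta\le2/(LN)$ and $1/d'-1/d_0\le4/(LN)$, and likewise for the second block. Hence
\[
0\le\frac1{d'}-\frac1\Delta\le\frac6{LN},\qquad0\le\frac1{m'}-\frac1m\le\frac6{LN}.
\]
Let $\lambda',\nu'$ be attached to $(d',m')$. From $1/\nu=1/\Delta+1/m$, $\lambda=\nu/m$ and their primed versions, we get
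\[
(1-12/L)\,\nu\le\nu'\le\nu,\qquad|\lambda'-\lambda|\le18/L .
\]
Lemma~\ref{l:info}(i)--(iii) and \eqref{eq:choice} then give
\begin{equation}\label{eq:exponent}
\nu'G_h(\lambda')\ge\nu'G(\lambda)-\nu'J\Bigl(C_0\eta+\frac{18M_\eta^2}L\Bigr)\ge\Ical-\frac{c_0\eps}2\,\nu J\ge(1-\eps/2)\,\Ical .
\end{equation}

If the stream belongs to $\Scal_u$, some $a\le u$ satisfies the condition in \eqref{eq:S}. There are two cases.

\emph{Case 1: $\min\{\xi-a,m\}\ge LN$.} Apply \eqref{eq:coarse} with $R=LN$ and $b=n$. Since $e^{-c_1LNJ}\le e^{-\Ical}\le\beta/4$, the probability that $q^{\odd}(a,n)>\beta/4$ for some such $a$ is at most $e^{-\Ical}$.

\emph{Case 2: $\min\{\xi-a,m\}<LN$.} The minimum in the definition of $w_{a,n}(\gamma)$ is then at most
\[
2^{-j}\min\{\xi-a+m_0,\ m+d_0\}\le2^{-j}\cdot2LN\le4L^2 .
\]
Write $V=\bar\phi(A_\gamma)-\bar\phi(B_\gamma)$. The condition $q(a\mid u)>\beta/4$ forces
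\begin{equation}\label{eq:small}
\nu'\|V\|^2\le t,\qquad t:=8\log\bigl\{8(j+2)^2(4L^2)^4/\beta\bigr\}.
\end{equation}
This event does not involve $a$, so no union bound is needed. On it, $\nu'\langle h,V\rangle\le M_\eta\sqrt{\nu Jt}$. On the other hand,
\[
\nu'\langle h,V\rangle=(1-\lambda')\sum_{i\in A_\gamma}h(X_i)-\lambda'\sum_{i\in B_\gamma}h(X_i),
\qquad\text{so}\qquad
\E e^{-\nu'\langle h,V\rangle}=e^{-\nu'G_h(\lambda')}.
\]
By Markov's inequality and \eqref{eq:exponent}, the event \eqref{eq:small} has probability at most
\[
\exp\bigl\{M_\eta\sqrt{\nu Jt}-(1-\eps/2)\Ical\bigr\}.
\]
By \eqref{eq:scale}, $t\le8\log\{8(4L^2)^4/\beta\}+16\Lambda+16\log(3+2\nu J)$, while $\nu J\ge\Ical\ge C_2\Lambda$. For large $C_2$ we therefore have $M_\eta\sqrt{\nu Jt}\le c_0\eps\nu J/2\le\eps\Ical/2$. Adding the two cases proves \eqref{eq:fine}.

\paragraph{Step 3: Verification succeeds.}
We prove Theorem~\ref{t:cluster} first. Fix $\beta=2^{-i}$, take $L$ from Step~2, and put
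\[
s=\Bigl\lfloor\min_{k\notin\Ncal}\Delta_k/L\Bigr\rfloor,\qquad u=\xi_\star+s,\qquad R=\min\{\xi_\star,s\}.
\]
The hypotheses and $J_{k_\star}\le\bar J$ imply $s\to\infty$ and $RJ_{k_\star}/(\Lambda_{k_\star}+\log|\Ncal|)\to\infty$. Consider three events.
\begin{enumerate}[(a)]
\item $k_\star\in\Scal_u$. By \eqref{eq:alive}, this has probability at least $1-\beta/2$.
\item $\Scal_u\subseteq\Ncal$. By \eqref{eq:fine} and a union bound, this has probability tending to one.
\item $q^{\even}_{k_\star}(0,b)\le\beta/(4|\Ncal|^3)$ for all $b\ge u$. By \eqref{eq:coarse}, this has probability tending to one.
\end{enumerate}
On their intersection, let $r=|\Scal_u|$, so that $1\le r\le|\Ncal|$. Then $T_r\ge u$, and $\Scal_{T_r}=\Scal_u$ by nesting. Round $r$ succeeds by (a) and (c). Hence $\Bcal(\beta)\subseteq\Scal_u\subseteq\Ncal$, and
\[
\limsup_{n}\P\Bigl(\max_{k\notin\Ncal}p_{(k)}>2\beta\Bigr)\le\beta/2 .
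\]
Since $i$ is arbitrary, Theorem~\ref{t:cluster} follows.

The case $\Ncal=\{k_\star\}$ is the first claim of Theorem~\ref{t:main}. For the second, fix $x\in(0,\alpha]$. By Theorem~\ref{t:valid}, we have $p_{(k_\star)}>x\ge\max_{k\ne k_\star}p_{(k)}$ with probability at least $1-x-o(1)$. On this event $\KB=\{k_\star\}$. Now let $x\to0$. \qed

\subsection{Proving optimality}

\paragraph{Proof of Theorem~\ref{t:lower}.}
Let $\P$ be the true law and $F=\{\Kcal_n\subseteq\{k_\star\}\}$. Parts (i) and (ii) use the truncated second moment method; see \citet{ingster}.

(i) Fix $k\ne k_\star$. Let $A=(\xi_\star-1,\xi_k]$ and $B=(\xi_k,n]$, of lengths $d=\Delta_k+1$ and $m=m_k$, and let $\lambda,\nu$ be as in \eqref{eq:nu}. Define $\Q_k$ by drawing the observations of stream $k$ in $A\cup B$ i.i.d.\ from $Q_\lambda$ and leaving everything else unchanged. Under $\Q_k$, stream $k$ changes at $\xi_\star-1$ and is the unique root. Coverage therefore gives $\Q_k(F)\le\alpha$. The likelihood ratio $W_k=d\Q_k/d\P$ depends only on stream $k$, and
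\[
\log W_k=\Ical(d,m)-\nu\,(\bar\ell_A-\bar\ell_B),
\]
where the bars denote block averages.

Take $h$ from Assumption~\ref{a:rich}, put $g=h-\ell$, and write $\ell=h-g\mathbf 1\{|g|\le1\}-g\mathbf 1\{|g|>1\}$. Let $\bar\ell$ be the average of $\ell$ over $s$ independent draws from $Q_\lambda$. We bound the first two terms through their variances and the third through its absolute mean. Lemma~\ref{l:info}(ii) gives
\begin{equation}\label{eq:lln}
\E|\bar\ell-\E\bar\ell|\le\bigl(M_\eta+\sqrt{C_0\eta}\bigr)\sqrt{J/s}+2C_0\eta J\le3C_0\eta J+C_\eta/s
\end{equation}
for a constant $C_\eta$. Under $\Q_k$, the averages $\bar\ell_A$ and $\bar\ell_B$ have the same mean. Since $\nu\le\min\{d,m\}$ and $c_0\nu J\le\Ical(d,m)$,
\[
\E_{\Q_k}|\log W_k-\Ical(d,m)|\le(6C_0\eta/c_0)\,\Ical(d,m)+2C_\eta .
\]
Fix $\zeta\in(0,1)$ and choose $\eta$ with $6C_0\eta/c_0\le\zeta\eps$. By Markov's inequality, $\log W_k$ exceeds $(1+\eps)\Ical(d,m)+2C_\eta/\zeta$ with $\Q_k$-probability at most $\zeta$. Lemma~\ref{l:info}(iv) gives $\Ical(d,m)\le\Ical_k+\bar J$. So there is a constant $C$, independent of $n$ and $k$, with
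\begin{equation}\label{eq:trunc}
\Q_k\bigl(W_k>Ce^{(1+\eps)\Ical_k}\bigr)\le\zeta .
\end{equation}

Put $\Sigma=\sum_{k\ne k_\star}e^{-(1+\eps)\Ical_k}$, $\pi_k=e^{-(1+\eps)\Ical_k}/\Sigma$ and
\[
W=\sum_{k\ne k_\star}\pi_kW_k\,\mathbf 1\{W_k\le Ce^{(1+\eps)\Ical_k}\}.
\]
Under $\P$, we have $\E W\ge1-\zeta$ by \eqref{eq:trunc}. Independence of the streams gives $\mathrm{Var}\,W\le\sum_k\pi_k^2Ce^{(1+\eps)\Ical_k}=C/\Sigma$. Therefore
\[
\alpha\ge\sum_k\pi_k\Q_k(F)\ge\E[W\mathbf 1_F]\ge(1-\zeta)\P(F)-\sqrt{C/\Sigma}.
\]
Let $n\to\infty$ and then $\zeta\to0$.

(ii) Use $Q_0=P_1$ in place of $Q_\lambda$. Then $\Q_k$ only moves a changepoint, and $\log W_k=-d\,\bar\ell_A$ has $\Q_k$-mean $dD_k\le\Delta_kD_k+\bar J$. The bound \eqref{eq:lln} holds at $\lambda=0$, and $D_k\ge c_0J_k$ by Lemma~\ref{l:info}(i). So \eqref{eq:trunc} holds with $\Delta_kD_k$ in place of $\Ical_k$, and the rest of the argument is unchanged.

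(iii) Pick $k$ with $\Delta_k=\Delta_{\min}$ and move its changepoint to $\xi_k-1$. In addition, either move the changepoint of $k_\star$ to $\xi_k$, or make that whole stream i.i.d.\ from $P_{1,k_\star}$, whichever alters fewer observations. Under the resulting law $\Q$ the unique root is $k$, so $\Q(F^c)\ge1-\alpha$. The data-processing inequality gives
\[
(1-\alpha)\log\frac1{\P(F^c)}-\log2\le\KL(\Q\|\P)\le J_{k_\star}\min\{\xi_\star,\Delta_{\min}\}+\bar J .
\]
Hence $\P(F^c)$ is bounded away from zero. \qed

\paragraph{Proof of Corollary~\ref{c:log}.}
By Lemma~\ref{l:info}(i)--(iii), $|G(\lambda)-D|\le(C_0\eta+M_\eta^2\lambda)J$ for every $\eta$, and $D\ge c_0J$. So $G(\lambda)/D\to1$ as $\lambda\to0$, uniformly over streams. Put $d_k=(1+\eps)\log K/D_k$, which is $o(m_k)$ uniformly in $k$. In case (i), Lemma~\ref{l:info}(iv) gives
\[
\Ical_k\ge\Ical(d_k,m_k)=(1+o(1))\,d_kD_k\ge(1+\eps/2)\log K
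\]
for large $n$. Thus \eqref{eq:main} holds with $\eps/4$ in place of $\eps$, and Theorem~\ref{t:main} applies. In case (ii), $\sum_ke^{-(1+\eps)\Delta_kD_k}\ge(K-1)K^{-(1-\eps^2)}\to\infty$, and Theorem~\ref{t:lower}(ii) applies. \qed

\subsection{Proving the results on scores}

\paragraph{Proof of Proposition~\ref{p:features}.}
(i) We have $\|\phi\|^2\le\sum_tt^24^{-t}<1$, and $\ell^{[t]}$ is represented by a vector of norm $2^t$. Evaluating the integrand of $\Lcal$ on $\{\ell>t\}$ and on $\{\ell<-t\}$ gives
\[
\Lcal(\ell^{[t]})\le2\E_0(\ell-t)_++2\E_1(-\ell-t)_+ .
\]
By uniform integrability, this tends to zero uniformly as $t\to\infty$, and the $J_k$ are bounded. Since $\inf J_k>0$, Assumption~\ref{a:rich} follows.

(ii) For either feature map, any measurable function bounded by $t$ can be approximated in $L^1$ of any finite measure by functions $h\in\mathbb H$ with $\sup|h|\le t+1$. For the indicator features, use simple functions over the algebra. For the Gaussian kernel, first approximate by a compactly supported continuous function bounded by $t$. Then use that the Gaussian reproducing kernel Hilbert space is uniformly dense in $C_0(\R^d)$ \citep{sfl}.

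Choose $t$ so that $\Lcal(\ell^{[t]})$ is uniformly small, as in (i). If $\sup|h|\le t+1$, differentiating the integrand in $h$ shows that
\[
|\Lcal(h)-\Lcal(\ell^{[t]})|\le C_t\int(1+|\ell|)\,|h-\ell^{[t]}|\,(f_0+f_1).
\]
By uniform integrability, it suffices to make $\int|h-\ell^{[t]}|(f_0+f_1)$ uniformly small using finitely many such $h$.

Take a finite $\zeta$-net of the pairs in the family, for the distance $\sum_{i=0,1}\|f_i-f_i'\|_1$. For each pair $(f_0',f_1')$ in the net, choose $h$ with $\int|h-(\ell')^{[t]}|(f_0'+f_1')\le\zeta$. The clipped ratio $\ell^{[t]}$ is a Lipschitz function of $\rho=f_0/(f_0+f_1)$, with a constant depending only on $t$; here $0/0$ is read as $1/2$. Moreover,
\[
(\rho-\rho')(f_0+f_1)=(f_0-f_0')+\rho'\,(f_0'+f_1'-f_0-f_1).
\]
So $\int|\rho-\rho'|(f_0+f_1)\le2\zeta$ for every pair within $\zeta$ of $(f_0',f_1')$. It follows that $\int|h-\ell^{[t]}|(f_0+f_1)\le C_t'\zeta$, and $\zeta$ is arbitrary.

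(iii) Here $\ell(x)=\theta(x-\bar\theta)$ and $J=\theta^2$, where $\theta$ is the difference and $\bar\theta$ the midpoint of the two means. By density in $C_0(\R)$, there are $g_i,e_i\in\mathbb H$ with $g_i(x)\to x$ and $e_i(x)\to1$ pointwise, $|g_i(x)|\le|x|+1$ and $|e_i|\le2$. Put $h_i=\theta(g_i-\bar\theta e_i)$, so that $\|h_i\|\le C_i|\theta|$ uniformly over streams. The mean value theorem and the bound on the means give
\[
\frac{\Lcal(h_i)}{\theta^2}\le C\int\bigl(|g_i(x)-x|+|e_i(x)-1|\bigr)^2e^{C|x|-x^2/2}\,dx .
\]
The right side does not depend on the stream, and it tends to zero by dominated convergence. \qed

\paragraph{Proof of Proposition~\ref{p:oracle}.}
Let $\hat\xi_l$ maximize $U_l$. Markov's inequality gives $\P(U_l(s)\ge U_l(\xi_l))\le Z(1/2)^{|s-\xi_l|}$, and $Z(1/2)<1$. So with probability tending to one, $\max_l|\hat\xi_l-\xi_l|\le b:=\lceil C\log K\rceil$ for a suitable $C$. We work on this event.

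Fix $k\ne k_\star$. Put $t_l=\hat\xi_l$ for $l\ne k$ and $t_k=\min_l\hat\xi_l-1$, so that $t_k$ is the unique smallest coordinate of $\bt$. Only stream $k$ contributes to \eqref{eq:oracle}, and
\[
-S(\bX,\bt)\le\sum_{i=\xi_\star-b}^{\xi_k+b}|\ell(X_{i,k})|=O_P(\Delta_{\min}+\log K)=o_P(K).
\]

The two laws are distinct and mutually absolutely continuous, so $P_1(\ell>\kappa)>2\kappa$ for some $\kappa>0$. Apply Hoeffding's inequality, a union bound and $b=o(n)$. With probability tending to one, every stream $l\ne k$ has $\ell(X_{i,l})>\kappa$ for at least a fraction $\kappa$ of the times $i>t_l$.

Now draw $\pi$ uniformly from $\Pi_\bt$. Independently over $l\ne k$, and with probability at least $\kappa$, such an observation lands in position $t_l+1$. That stream then contributes more than $\kappa$ to $-S(\pi(\bX),\bt)$. All contributions are nonnegative. Given the data, $-S(\pi(\bX),\bt)$ therefore stochastically dominates $\kappa\cdot\mathrm{Bin}(K-1,\kappa)$. Hence $p_\bt\to1$ in probability, and $\P(k\in\Kcal^{\mathrm{CROC}}_{1-\alpha})\to1$. This probability is the same for every $k\ne k_\star$, so $\E|\Kcal^{\mathrm{CROC}}_{1-\alpha}|/K\to1$. \qed

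\subsection{Auxiliary lemmas}\label{s:aux}

We use Theorem~3.5 of \citet{pinelis}. If a martingale in a separable Hilbert space starts at zero and its increments have norms at most $b_1,b_2,\ldots$, then its norm reaches $t$ with probability at most $2\exp\{-t^2/(2\sum_ib_i^2)\}$. Part (i) below is a Hilbert-space form of the inequality of \citet{serfling}; see also \citet{schneider}.

\begin{lemma}\label{l:conc}
Let $A,B$ be disjoint sets of times of sizes $d,m\ge1$. Put $\nu=dm/(d+m)$ and $V=\bar\phi(A)-\bar\phi(B)$.
\begin{enumerate}[(i)]
\item If $(X_i)_{i\in A\cup B}$ is exchangeable, then $\P(\|V\|\ge t)\le2e^{-\nu t^2/8}$. Hence $\P(p(A,B)\le x)\le x$ for all $x>0$.
\item If these observations are independent, then $\P(\|V-\E V\|\ge t)\le2e^{-\nu t^2/8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), put $N=d+m$. It suffices to treat a uniformly random ordering $Y_1,\ldots,Y_N$ of fixed vectors in the unit ball, with $A$ the first $d$ positions. The averages $\bar Y_i$ of $Y_{i+1},\ldots,Y_N$ form a martingale with increments $\bar Y_i-\bar Y_{i-1}=(\bar Y_i-Y_i)/(N-i+1)$, and $V=-(N/d)(\bar Y_d-\bar Y_0)$. The squared bounds on the increments of $V$ sum to
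\[
\frac{4N^2}{d^2}\sum_{l=m+1}^N\frac1{l^2}\le\frac{4N^2}{d^2}\Bigl(\frac1m-\frac1N\Bigr)=\frac4\nu .
\]
For (ii), the centred summands have norms at most $2/d$ or $2/m$, and the squares of these bounds sum to $4/\nu$. Pinelis's inequality gives both claims.
\end{proof}

\begin{lemma}\label{l:weights}
If the observations of parity $\bullet$ in $(a,b]$ are exchangeable, then $\P(q^\bullet(a,b)\le t)\le t$ for all $t>0$. If all observations in $(a,n]$ are exchangeable, then $\P(q(a\mid a)\le t)\le t$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:conc}(i) and a union bound, it suffices to show that $\sum_{\gamma\subseteq(a,b]}w_{a,b}(\gamma)\le1$. Fix $j$. Given $z$, there are at most $\binom\rho2$ choices of $(x,y)$, where $\rho=z-\lceil2^{-j}a\rceil\le z-2^{-j}a$. So the sum of $(z-2^{-j}a)^{-4}$ over comparisons at scale $j$ is at most $\sum_{\rho\ge2}\binom\rho2\rho^{-4}<1/2$. The same holds for $(2^{-j}b-x)^{-4}$. Finally, $\sum_{j\ge0}(j+2)^{-2}<1$.
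\end{proof}

\begin{lemma}\label{l:info}
Under Assumption~\ref{a:rich} there are $c_0,C_0>0$ such that the following hold for every stream and every $\lambda\in(0,1)$. Here $h$ is the function that the assumption provides for a given $\eta>0$.
\begin{enumerate}[(i)]
\item $\delta^2\ge c_0J$, $\ c_0J\le G(\lambda)\le J$, and $G(0+)=D$.
\item $0\le G(\lambda)-G_h(\lambda)\le C_0\eta J$, and $\E_{Q_\lambda}\min\{(h-\ell)^2,|h-\ell|\}\le C_0\eta J$. The last bound also holds at $\lambda=0$.
\item $G_h$ is Lipschitz with constant $M_\eta^2J$.
\item $\Ical(d,m)$ is nondecreasing in $d$, and $\Ical(d+1,m)\le\Ical(d,m)+J$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $J<\infty$, the two laws are mutually absolutely continuous and $\ell$ is integrable under both. Since $f_0^\lambda f_1^{1-\lambda}\le f_0+f_1$, it is also integrable under $Q_\lambda$.

(i) We have $Z(\lambda)=\E_1e^{\lambda\ell}=\E_0e^{-(1-\lambda)\ell}$. Jensen's inequality gives $-\log Z(\lambda)\le\lambda D$ and $-\log Z(\lambda)\le(1-\lambda)(J-D)$. Hence $G\le J$ and $Z\ge e^{-\bar J}$. Monotone convergence gives $Z'(0+)=\E_1\ell=-D$, so $G(0+)=D$.

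Let $H^2=\int(\sqrt{f_0}-\sqrt{f_1})^2$. The function $1-Z$ is concave, vanishes at $0$ and $1$, and equals $H^2/2$ at $1/2$. So $-\log Z(\lambda)\ge1-Z(\lambda)\ge\lambda(1-\lambda)H^2$, and
\[
G(\lambda)\ge H^2\ge\tfrac14\Bigl(\int|f_0-f_1|\Bigr)^2\ge\delta^2/4 .
\]

It remains to bound $\delta$ from below. We claim that, pointwise,
\[
(f_0-f_1)(\ell-h)\le\tfrac12(f_0-f_1)\ell+2(h-\ell)(f_1e^h-f_0)(1+e^{-h}).
\]
Both sides are unchanged under $(f_0,f_1,\ell,h)\mapsto(f_1,f_0,-\ell,-h)$, so assume $\ell\ge0$ and put $s=\ell-h$. If $s\le\ell/2$, the claim is clear. Otherwise $s>0$ and $f_0-f_1=f_0(1-e^{-\ell})\le2f_0(1-e^{-s})=2(f_0-f_1e^h)$, which gives the claim. Integrating with $\eta=1/8$ yields
\[
J=\int(f_0-f_1)h+\int(f_0-f_1)(\ell-h)\le M_{1/8}\sqrt J\,\delta+3J/4 .
\]
Thus $\delta^2\ge J/(16M_{1/8}^2)$, and (i) holds with $c_0=1/(64M_{1/8}^2)$.

(ii) Put $g=h-\ell$ and $\psi(s)=e^{\lambda s}-e^{-(1-\lambda)s}$. We have $\E_1e^{\lambda h}=Z(\lambda)\E_{Q_\lambda}e^{\lambda g}$ and $\E_0e^{-(1-\lambda)h}=Z(\lambda)\E_{Q_\lambda}e^{-(1-\lambda)g}$. Therefore
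\[
G(\lambda)-G_h(\lambda)=\frac{\log\E_{Q_\lambda}e^{-(1-\lambda)g}}{1-\lambda}+\frac{\log\E_{Q_\lambda}e^{\lambda g}}\lambda .
\]
This is nonnegative by Jensen's inequality. By $\log x\le x-1$, it is at most $\E_{Q_\lambda}\int_0^g\psi$. Since $\psi$ is increasing, that is at most
\[
\E_{Q_\lambda}[g\psi(g)]=\frac1{Z(\lambda)}\int g\,(f_1e^h-f_0)\,e^{-(1-\lambda)h}\le e^{\bar J}\Lcal(h)\le e^{\bar J}\eta J .
\]
The last display also holds at $\lambda=0$. Finally, $g\psi(g)\ge|g|(1-e^{-|g|})\ge\frac12\min\{g^2,|g|\}$. So (ii) holds with $C_0=2e^{\bar J}$.

(iii) The function $\kappa(s)=\log\E_1e^{sh}$ satisfies $0\le\kappa''\le\sup|h|^2\le M_\eta^2J$. So $\kappa(\lambda)/\lambda=\int_0^1\kappa'(\lambda s)\,ds$ is Lipschitz with constant $M_\eta^2J/2$. The other term of $G_h$ is treated in the same way.

(iv) The function $-\log Z$ is concave and vanishes at $0$ and $1$. So $\Ical(d,m)/m=-\log Z(\lambda)/(1-\lambda)$ is nondecreasing in $\lambda$, and hence in $d$. Likewise, $\Ical(d,m)/d=-\log Z(\lambda)/\lambda$ is nonincreasing in $d$. This gives $\Ical(d+1,m)\le(1+1/d)\,\Ical(d,m)$, and $\Ical(d,m)\le dJ$ by (i).
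\end{proof}

\end{document}
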